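# Implicit Regularization in Wide ReLU Networks Can Drive All Norms to Infinity with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin and Cohen showed that gradient flow on a matrix factorization can send an unobserved entry, and with it every norm, to infinity. Their mechanism is a determinant whose sign is conserved under exactly balanced initialization. We ask whether such divergence can be the typical outcome of training a wide non-linear network from standard random initialization, and prove that it can. For every $\delta>0$ there is an $N$ such that every sufficiently wide two-layer ReLU network with two outputs, under any Gaussian initialization scale, admits a training set of $N$ examples with the following properties. Three neurons can fit it exactly. Yet with probability at least $1-\delta$, gradient flow drives the square loss to zero while the prediction at the midpoint of two training inputs tends to infinity. We also show that at depth three or more, a single output suffices for divergence with positive probability.

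## 1 Introduction

An overparameterized neural network can fit its training data in many ways, and the choice made by gradient-based optimization is called its implicit regularization. Much effort has gone into describing this choice as a preference for small norms. Razin and Cohen [16] found a strong counterexample in matrix factorization. When completing
$$\begin{pmatrix} * & 1\\ 1& 0\end{pmatrix}$$
from a balanced initialization with positive determinant, gradient flow can bring the loss to zero only by sending the missing entry to infinity.

It is not clear how much this says about non-linear networks. Balanced initializations form a set of measure zero. If the weights of a sufficiently wide two-layer linear network are drawn independently, the loss converges exponentially fast [15] and the weights stay bounded. Width and randomness thus seem to be a cure, which suggests the following question.

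**Question 1.** *Suppose a very wide ReLU network is trained from standard random initialization, on a few examples that it can easily fit, and its square loss tends to zero. Can its predictions typically diverge?*

We answer in the affirmative. The result strengthens that of [16] in four respects:

1. The network is non-linear, and can be arbitrarily wide relative to the number of examples.
2. The initialization is i.i.d. Gaussian, of any fixed scale.
3. The probability is arbitrarily close to one, rather than one half.
4. Convergence to zero loss is part of the conclusion.

No determinant is conserved here. Instead, training creates its own bottleneck. On certain examples the neurons compete, and all but one or two are switched off permanently. The competition has heavy-tailed scores, so the same few neurons keep winning however wide the network is. Two of them are left with a task that they can accomplish only at infinity.

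Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the main result, Section 5 treats deeper networks with one output, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Related work

The conjecture that matrix factorization minimizes nuclear norm [9] was challenged in [1, 16] and refuted in [12]. For ReLU networks with the square loss, Vardi and Shamir [18] showed that no non-trivial regularizer describes even a single neuron, although its limit has norm within a constant factor of the minimum. Inputs that are orthogonal, as nearly all of ours are, have been analyzed for scalar outputs in [3, 17]. In the setting of [3], gradient flow from vanishing initialization selects a minimum norm solution.

Divergence of weights in regression has mostly been derived from the absence of a minimizer. Best approximations need not exist for multi-output ReLU networks on finite samples [13], or for sparse networks [11]. Gallon, Jentzen and Lindner [7] prove divergence for a ReLU population risk, and Kranz et al. [10] do so for smooth activations, in both cases from initial points of sufficiently low loss. Other divergent behavior of smooth networks is studied in [14, 19]. To our knowledge, divergence at zero loss, with high probability over a standard initialization and on data that the network can interpolate, has not been established before.

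We borrow two static ideas. The labels $(1,0),(-1,0),(0,1)$ can be approached, but not attained, by a cone with two generators. This is the ill-posedness of semi-nonnegative matrix factorization noted by Gillis and Kumar [8]. Section 5 combines a determinant computation in the style of [16] with finiteness of asymptotic critical values, used as in [10]. Our main contribution is dynamical: we show that a wide random network enters the ill-posed configuration by itself.

## 3 ReLU networks and gradient flow

Let $\sigma(z)=\max\{z,0\}$. A two-layer network of width $m$ with two outputs is
$$f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad a_j=(p_j,q_j)\in\mathbb R^2,\quad w_j\in\mathbb R^d .$$
Neuron $j$ is *active* on $x$ if $\langle w_j,x\rangle>0$. All weights are initialized independently, the entries of $w_j$ from $\mathcal N(0,\alpha_1^2)$ and those of $a_j$ from $\mathcal N(0,\alpha_2^2)$. This covers the Gaussian Xavier and He schemes. The loss is $\phi(\theta)=\frac12\sum_{(x,y)}\|y-f_\theta(x)\|^2$, summed over the training set, and we write $\phi(t)=\phi(\theta(t))$.

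*Gradient flow* is a locally absolutely continuous curve satisfying $\dot\theta\in-\partial\phi(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential. We resolve one ambiguity in the way gradient descent does. Suppose coordinate $i$ appears in only one training input, which is a positive multiple of $e_i$. With the usual choice $\sigma'(0)=0$, gradient descent never again updates a weight $w_{ji}$ that has become non-positive. Accordingly, **such a weight stays at zero once it reaches zero**. Trajectories with this property exist: freeze each such weight when it hits zero, and continue the flow in the remaining weights. Our results hold for all of them.

We use two standard facts. The quantity $\|a_j\|^2-\|w_j\|^2$ is conserved [5]. For every locally Lipschitz semi-algebraic loss, $\dot\phi=-\|\dot\theta\|^2$ almost everywhere [4]. The latter gives $\|\theta(t)\|=O(1+\sqrt t)$ and $\int\|\dot\theta\|^2<\infty$. Hence there are times $t_k\to\infty$ at which the inclusion holds and
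$$(1+\|\theta(t_k)\|)\,\|\dot\theta(t_k)\|\to0. \tag{1}$$

## 4 Divergence can be the typical outcome

**Theorem 1.** *There is a universal constant $C_0$ such that the following holds for all $n\ge2$, $m\ge3$ and $\alpha_1,\alpha_2>0$. There is a training set of $N=2n+3$ examples in $\mathbb R^{2n+2}\times\mathbb R^2$, which a network of width three fits exactly, such that with probability at least*
$$1-C_0\frac{(\ln n)^2}{n}-N\left(\tfrac34\right)^m$$
*gradient flow on the network of width $m$ satisfies:*

*(i) $\phi(t)>0$ for all $t$, and $\phi(t)\to0$;*

*(ii) there are training inputs $x,x'$ and a constant $c>0$ such that for all large $t$,*
$$\Big\|f_{\theta(t)}\Big(\frac{x+x'}2\Big)\Big\|\ge c\,\phi(t)^{-1/4},\qquad \sum_j\|a_j(t)\|\,\|w_j(t)\|\ge c\,\phi(t)^{-1/2}.$$

In particular, every norm and quasi-norm of the weights tends to infinity. So does every norm and quasi-norm of the matrix of predictions at midpoints of training inputs. The divergence is therefore a property of the learned function, and no reparameterization removes it.

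The theorem follows from Propositions 1–3 below. Proposition 2 is applied to a compact set that contains all but $1/n$ of the probability in Proposition 3.

### 4.1 A simple regression problem

Index the input coordinates by $*,0,\pm1,\dots,\pm n$. The training set has parameters $M,Y\ge1$, $\lambda\in(0,1]$ and $0<\eta\le\epsilon<\frac12$. Set
$$\lambda_+=\lambda^2,\qquad\lambda_-=\lambda,\qquad\kappa_+=1,\qquad\kappa_-=1+\frac{\ln M}{\ln(1/\epsilon)} .$$

| Examples | Input | Label |
|---|---|---|
| two *drivers*, $s=\pm$ | $s\epsilon\lambda_s e_*$ | $\big(s\kappa_s/(\epsilon\lambda_s),\,0\big)$ |
| $2n$ *anchors*, $i=\pm1,\dots,\pm n$ | $\epsilon e_i$ | $(\operatorname{sign}(i)\,Y,\,0)$ |
| one *probe*, $i=0$ | $\epsilon e_0$ | $(0,\eta)$ |

Three neurons fit these examples. One has output weights $(1,0)$ and handles the positive driver and anchors. One has $(-1,0)$ and handles the negative ones. The third has $(0,1)$ and handles the probe.

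### 4.2 Locked weights with low loss diverge

**Definition 1.** The weights are *locked* if each anchor has exactly one active neuron, the probe has exactly two active neurons $j_+,j_-$, and for each sign $s$ the neuron $j_s$ is active on some anchor of sign $s$.

**Proposition 1.** *Suppose that at some time the weights are locked and $\phi<\eta^2/2$. Suppose also that some anchor $i$ has $w_{j_+i}(0)>0>w_{j_-i}(0)$. Then conclusions (i) and (ii) of Theorem 1 hold, with $x=\epsilon e_0$ and $x'=\epsilon e_i$.*

*Proof sketch (complete proof in Subappendix A.2).* The anchors force the directions of $a_{j_+}$ and $a_{j_-}$ to become horizontal and opposite. The probe needs a non-negative combination of them to equal $(0,\eta)$, which requires unbounded cancellation. Giving up on the probe would cost $\eta^2/2$, more than the current loss. At the midpoint, the negative weight $w_{j_-i}$ breaks the cancellation. ∎

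### 4.3 Gradient flow locks the weights

Given an initialization, let
$$\beta_j=\tfrac12\big(p_j(0)+w_{j*}(0)\big),\qquad s_j=\operatorname{sign}\beta_j,\qquad z_{ji}=w_{ji}(0)/|\beta_j|\quad(i\ne *).$$
We call $s_j$ the *sign* of neuron $j$ and $z_{ji}$ its *score* on example $i$. The *winner* of an anchor is the highest-scoring neuron among those with the anchor's sign. The probe has two winners $j_+,j_-$, the highest-scoring neurons of each sign.

**Definition 2.** An initialization is *regular* if:

- (a) all weights and all $\beta_j$ are non-zero, the scores on each example are distinct, and all winners exist and have positive scores;
- (b) each of $j_+,j_-$ is the winner of some anchor;
- (c) some anchor $i$ has $w_{j_+i}(0)>0>w_{j_-i}(0)$.

Regular initializations form an open set, which does not depend on $M,Y,\lambda,\epsilon,\eta$.

**Proposition 2.** *For every compact set $\mathcal K$ of regular initializations, the parameters can be chosen so that every gradient flow starting in $\mathcal K$ reaches locked weights with $\phi<\eta^2/2$. The neurons then active on the probe are its winners.*

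*Proof sketch (complete proof in Subappendix A.3).* The drivers make the neurons of each sign grow in proportion to $\beta_j$. On any other example, the normalized weights $w_{ji}/|\beta_j|$ of a given sign then move in unison, so they reach zero in the order of their scores.

Each anchor first switches off the neurons of the wrong sign. Continued growth then makes it overshoot its label, which switches off all but its winner. On the probe, the negative neurons dominate early and the positive ones dominate late, so each group in turn is reduced to its winner. Finally, the flow approaches a point that fits everything except the small label $\eta$, and a local argument takes the loss below $\eta^2/2$. ∎

### 4.4 Few examples suffice at any width

**Proposition 3.** *The initialization is regular with probability at least $1-O((\ln n)^2/n)-N(3/4)^m$, where the implied constant is universal.*

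*Proof sketch (complete proof in Subappendix A.4).* Scores are ratios of Gaussians, and all examples share the denominators. A winner is therefore almost always among the $O((\ln n)^2)$ neurons with smallest $|\beta_j|$. Among so few candidates, a winner of the probe is unlikely to miss all $n$ anchors of its sign. ∎

## 5 Depth can replace the second output

We now consider fully connected networks $x\mapsto W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$ with a scalar output.

**Theorem 2.** *There is a single finite training set in $\mathbb R^3\times\mathbb R$ with the following property. Take any depth $L\ge3$ and any hidden widths, the first at least three and the second at least two. The network can fit the training set exactly. Nevertheless, from a non-empty open set of initializations, gradient flow satisfies $\phi(t)\to0$ while the Lipschitz constant of the network grows as $\Omega(\phi(t)^{-1/2})$.*

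*Proof sketch (complete proof in Subappendix A.5).* If only two first-layer neurons are in use, all gradients of the network lie in a plane. The data specify eight of the nine entries of three such gradients. The resulting $3\times3$ matrix can remain singular only if its ninth entry diverges. ∎

## 6 Summary

The divergence discovered by Razin and Cohen needs neither linearity nor balanced initialization. It can be the overwhelmingly likely outcome for an arbitrarily overparameterized ReLU network that trains to zero loss.

Our results are worst-case statements about gradient flow. The training set of Theorem 1 uses exact orthogonality and widely separated scales, and it depends on the width and the initialization variances. Some such dependence is to be expected, since for fixed non-degenerate data, sufficiently wide networks in the kernel regime converge [6]. We do not prove robustness to perturbations of the data, or any claim about a fixed positive step size. Theorem 2 gives only positive probability.

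## Appendix A: Deferred proofs

### A.1 Notation

The index $i$ ranges over the anchors and the probe, and $s$ over the drivers. Residuals $y-f_\theta(x)$ are denoted $r_i$ and $r_s$, and superscripts denote output coordinates. Set
$$A_j=(P_j,Q_j)=\epsilon a_j,\quad v_j=w_{j*},\quad V_j=\epsilon v_j,\quad h_{ji}=\sigma(w_{ji}),\quad R_s=\epsilon\lambda_sr_s .$$
Write $h_i=(h_{ji})_j$, and let $f_i=\sum_jA_jh_{ji}$ be the output on example $i$. Then
$$R_s=(s\kappa_s,0)-\lambda_s^2\sum_jA_j\sigma(sV_j).$$
With $s=\operatorname{sign}V_j$, gradient flow reads
$$\dot A_j=|V_j|R_s+\epsilon^2\sum_ih_{ji}r_i,\qquad \dot V_j=s\langle A_j,R_s\rangle,\qquad \dot h_{ji}=\langle A_j,r_i\rangle\ \text{ while }h_{ji}>0. \tag{2}$$
At $V_j=0$, the derivative $\dot V_j$ lies between its values for $s=+$ and $s=-$.

We use the following standard consequence of $\dot\phi=-\|\dot\theta\|^2$. Suppose $F\ge0$ differs from $\phi$ by a constant, and $\|\dot\theta\|^2\ge\mu F$ on a time interval. Then on that interval $F$ decays exponentially, and the trajectory has length at most $2\sqrt{F_{\rm start}/\mu}$.

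### A.2 Proof of Proposition 1

Let $\rho=\sqrt{2\phi}$. From the given time on, every residual has norm at most $\rho\le\rho_0$ for some $\rho_0<\eta<Y/2$. No neuron can become active on an anchor or on the probe. Each anchor keeps its single active neuron, since otherwise its residual would have norm $Y$.

Thus for $j=j_s$ and an anchor $k$ of sign $s$ on which it is active,
$$sP_jh_{jk}\ge Y/2,\qquad Q_j/P_j=f_k^{(2)}/f_k^{(1)},\qquad |Q_j|\le(2\rho/Y)\,|P_j| . \tag{3}$$

**The loss tends to zero.** Take the times in (1), and pass to a subsequence along which all training outputs converge. Summing $q_j\,\partial\phi/\partial q_j$ over $j$ gives, in the limit,
$$\sum_{\text{all examples}}r^{(2)}f^{(2)}=0 . \tag{4}$$
Each example uses one input coordinate. Summing weight times partial derivative over the weights in that coordinate of the neurons active on it gives, in the limit,
$$\langle r,f\rangle=0\quad\text{for every example}. \tag{5}$$

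Since $f_0^{(2)}\ge\eta-\rho_0>0$, some $j\in\{j_+,j_-\}$ stays active on the probe forever. For this neuron $|\langle A_j,r_0\rangle|\le\|\dot\theta\|$, and (3) gives $|P_j|\,\|\theta\|\ge Y/2$. So in the limit $r_0^{(1)}=-\tau r_0^{(2)}$, where $\tau=\lim Q_j/P_j$. Using (3), (4), (5) and $f_0^{(1)}=-r_0^{(1)}$,
$$\frac{Y^2}4\tau^2\le\sum_{\text{anchors, drivers}}\big(f^{(2)}\big)^2=r_0^{(2)}f_0^{(2)}=\big(r_0^{(1)}\big)^2\le\eta^2\tau^2 .$$
Hence $\tau=0$ and every quantity in this chain vanishes. In particular $r_0=0$. On the other examples $r^{(2)}=0$, and (5) becomes $r^{(1)}f^{(1)}=0$. Their labels exceed $\eta$ in norm, so $f^{(1)}\ne0$ and $r^{(1)}=0$. As $\phi$ is monotone, $\phi(t)\to0$.

**Norms diverge.** Write $A_\pm=(P_\pm,Q_\pm)=A_{j_\pm}$ and $h_\pm=h_{j_\pm0}$. By (3),
$$\eta-\rho\le f_0^{(2)}\le\frac{2\rho}Y\big(|P_+|h_++|P_-|h_-\big).$$
This shows $\rho>0$. The two terms in parentheses differ by $|f_0^{(1)}|\le\rho$, so $\|A_-\|h_-\ge c/\rho$ for large $t$. That proves the second bound in (ii). Conservation gives $h_-\le\|a_{j_-}\|+O(1)$, and therefore also $\|A_-\|\ge c'\rho^{-1/2}$.

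Let $i$ be the anchor in the statement. Twice the prediction at the midpoint is $\sum_jA_j\sigma(w_{j0}+w_{ji})$. Each $A_jh_{ji}$ is either zero or $f_i$, and so is bounded. The terms of the sum are as follows.

- For $j\ne j_\pm$ we have $w_{j0}\le0$, so the term is bounded.
- For $j_+$ we have $w_{j_+i}\ge0$, so the term is $A_+h_++O(1)$.
- For $j_-$ the term is $A_-h_--A_-\min\{h_-,|w_{j_-i}(0)|\}$.

Since $A_+h_++A_-h_-=f_0$ is bounded, the sum has norm at least
$$\|A_-\|\min\{h_-,|w_{j_-i}(0)|\}-O(1)=\Omega(\rho^{-1/2}).\qquad ∎$$

### A.3 Proof of Proposition 2

The parameters are chosen in the order $M,Y,\lambda,\epsilon,\eta$. Lemma 1 identifies the limit $\epsilon\to0$. Lemma 2 uses it to lock the weights, and Lemma 3 brings the loss below $\eta^2/2$.

Let $B\ge1$ bound $\|\theta(0)\|$ on $\mathcal K$. Then also $\|\beta\|\le B$. Put $M_+=1$, $M_-=M$, $S_s=\sum_{j:s_j=s}\beta_j^2$, and
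$$\pi_s(t)=\big(M_s^{-2}e^{-2t}+\lambda_s^2S_s\big)^{-1/2}.$$

**Lemma 1.** *Fix $M,Y,\lambda$. Take a sequence of trajectories with $\epsilon\to0$ and $\eta\le\epsilon$, whose initializations converge in $\mathcal K$. Shift time so that $T=\ln(1/\epsilon)$ becomes the origin. Along a subsequence, $(A,V,h)$ converges locally uniformly on $\mathbb R$ to a limit with*
$$Q_j=0,\qquad P_j=V_j=\beta_j\pi_{s_j}.$$
*For each initially positive $w_{ji}$, the time at which it reaches zero converges to some $\tau_{ji}\in(-\infty,\infty]$. The limit satisfies $h_{ji}\ge0$, $h_{ji}(-\infty)=w_{ji}(0)$, $\dot h_{ji}=P_jr_i^{(1)}$ before $\tau_{ji}$, and $h_{ji}=0$ from $\tau_{ji}$ on. Here $\beta_j$ and $w_{ji}(0)$ refer to the limiting initialization.*

*Proof.* We begin in unshifted time. Let $Z=1+\|(a,v)\|$. As long as $\|A\|\le1$ and $\|h-h(0)\|\le1$, equation (2) gives
$$\dot p_j=k_jv_j+O(E),\qquad\dot v_j=k_jp_j+O(E),\qquad\dot q_j=O(E),\qquad\dot h=O(\epsilon Z).$$
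Here $E=\epsilon^2Z^3+\epsilon$, and $k_j(t)\in[1,\kappa_-]$ equals $\kappa_{\operatorname{sign}v_j}$ when $v_j\neq0$. Thus
$$\tfrac d{dt}\ln Z\le\kappa_-+O(\epsilon^2Z^2+\epsilon).$$
Note that $e^{\kappa_-t}\le Me^t$ for $t\le T$. By a continuity argument, for a large constant $t_*$ and all small $\epsilon$,
$$Z(t)\le2MZ(0)e^t,\qquad\|h(t)-h(0)\|=O(e^{t-T})\qquad(0\le t\le T-t_*).$$

Let $K_j(t)=\int_0^tk_j\ge t$. Variation of constants yields
$$p_j+v_j=e^{K_j(t)}\big(2\beta_j+O(e^{2(t-T)}+\epsilon)\big),\qquad p_j-v_j=O(1+\epsilon^2e^{3t}).$$
After enlarging $t_*$, it follows that $v_j$ has sign $s_j$ on $[t_1,T-t_*]$, where $t_1$ is independent of $\epsilon$. So $K_j(t)=\kappa_{s_j}t+O(1/T)$. For each fixed $t\le-t_*$, this gives $\epsilon e^{K_j(T+t)}\to M_{s_j}e^t$. Moreover, at all times,
$$\tfrac d{dt}\|q\|^2=2\sum_{\text{all examples}}r^{(2)}f^{(2)}\le\eta^2/2 . \tag{6}$$

Now shift time, and apply the Arzelà–Ascoli theorem on $(-\infty,-t_*]$. By (6), the limit has $Q=0$. It solves the first two equations of (2) with $\epsilon=0$ and $\kappa_s=1$. Both $P_j$ and $V_j$ equal $\beta_jM_{s_j}e^t+O(e^{3t})$.

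The difference $P_j^2-V_j^2$ is constant and vanishes at $-\infty$, so $P_j=V_j$. With $s=s_j$ we obtain
$$\dot P_j=P_j\Big(1-\lambda_s^2\sum_{k:s_k=s}P_k^2\Big).$$
The solution with the given asymptotics is $P_j=\beta_j\pi_s$.

This solution never meets $V_j=0$, and $\|\dot h\|=O(1+\|h\|)$ while $A$ is bounded. Continuous dependence therefore extends the convergence of $(A,V)$ to all bounded intervals, on which the functions $h$ are uniformly Lipschitz. Pass to a subsequence along which $h$ and the hitting times converge. The bound $\|h-h(0)\|=O(e^t)$ excludes $\tau_{ji}=-\infty$. The remaining claims follow by taking limits in the integral form of (2). ∎

For $b>0$ and $\zeta\in(0,Y/2)$, let $\mathcal S(\epsilon,\zeta)$ be the set of locked weights that satisfy, for all $j,s,i$,
$$P_jV_j>0,\quad b\le|P_j|,|V_j|\le1/b,\quad\|q\|,\|h_0\|\le2B,\quad h_{j_\pm0}\ge\epsilon,\quad\|R_s\|,\|r_i\|\le\zeta .$$
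In this definition $r_0$ is computed with $\eta=0$, so the set does not depend on $\eta$. We ignore the frozen weights, which do not affect the flow. The set is then compact.

**Lemma 2.** *There are $M,Y,\lambda,b$ such that the following holds for every $\zeta$, all sufficiently small $\epsilon$, and all $\eta\le\epsilon$. Every trajectory starting in $\mathcal K$ visits $\mathcal S(\epsilon,\zeta)$, with exactly the winners active on the anchors and the probe.*

*Proof.* We first study an arbitrary limit from Lemma 1, dropping the second output, which is zero. Let $H_i^s=\sum_{j:s_j=s}|\beta_j|h_{ji}$, so that $f_i=\pi_+H_i^+-\pi_-H_i^-$. For an initially active neuron and $t\le\tau_{ji}$,
$$\frac{h_{ji}(t)}{|\beta_j|}=z_{ji}+s_j\int_{-\infty}^t\pi_{s_j}r_i . \tag{7}$$
The last term is common to all neurons of one sign. So a winner's weight can vanish only after all other neurons of its sign have been switched off on that example.

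On $\mathcal K$, the score gaps and the $|\beta_j|$ are bounded below. Hence there is a $\gamma>0$, depending only on $\mathcal K$, such that whenever example $i$ has a winner of sign $s$,
$$H_i^s(t)<\gamma\ \Longrightarrow\ \text{all other neurons of sign $s$ are switched off on $i$ by time $t$}. \tag{8}$$

Fix $M>\max\{1,8B^2/\gamma\}$. Define $t_0<0$ by $BMe^{t_0}=\frac14$. Fix $Y\ge B$ so that $Ye^{t_0}/4$ exceeds every score on $\mathcal K$. Take $\lambda$ small enough that
$$\tfrac12M_se^t\le\pi_s(t)\le M_se^t\qquad(t\le1).$$
Below we decrease $\lambda$ twice more, uniformly over $\mathcal K$.

*The probe.* We have $\frac d{dt}\|h_0\|^2=-2f_0^2$. So $\|h_0\|\le B$ and $H_0^\pm\le B^2$. Also, every unit time interval contains a time with $|f_0|\le B$, and $\liminf_{t\to\infty}|f_0|=0$.

At a time in $[0,1]$ with $|f_0|\le B$,
$$H_0^-\le(B+\pi_+B^2)/\pi_-\le8B^2/M<\gamma .$$
At sufficiently late times with $|f_0|\le B$, since $\pi_s(\infty)=1/(\lambda_s\sqrt{S_s})$,
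$$H_0^+\le(B+\pi_-B^2)/\pi_+=O(\lambda)<\gamma$$
for small $\lambda$. By (8), all non-winners are switched off in finite time.

Suppose there is a first time at which a winner's weight vanishes. If both winners vanish then, $h_0=0$. This is impossible, because $\frac d{dt}\|h_0\|^2\ge-2\|P\|^2\|h_0\|^2$. If only $j_s$ vanishes, then $sf_0<0$ near that time, so $\dot h_{j_s0}=-P_{j_s}f_0>0$. This is also impossible. Both winners therefore stay positive.

*An anchor $i$ of sign $s$.* If its winner's weight reached zero, we would have $sr_i\ge Y$ at that time, and the weight would be increasing. So it stays positive.

For $t\le t_0$ we have $\|P\|\le BMe^t\le\frac14$ and $\frac d{dt}\|h_i\|\le Y\|P\|$. Hence $\|h_i\|\le B+Y/4$ and $|f_i|\le Y/2$, so $sr_i\ge Y/2$. For a neuron of sign $-s$, the right side of (7) at $t_0$ is at most $z_{ji}-Ye^{t_0}/4<0$. All such neurons are therefore switched off before $t_0$.

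Afterwards $f_i=s\pi_sH_i^s$, and
$$\dot r_i=-\Big(\sum_{j\text{ not switched off on }i}P_j^2\Big)r_i-\frac{\dot\pi_s}{\pi_s}(sY-r_i).$$
The sum is bounded below and $\dot\pi_s/\pi_s\to0$, so $r_i\to0$. Consequently $H_i^s\to Y\lambda_s\sqrt{S_s}$, which is below $\gamma$ for small $\lambda$. By (8), only the winner remains.

*Conclusion.* We also have $R_s\to0$. Choose $b$ so that the limiting values $|\beta_j|/(\lambda_{s_j}\sqrt{S_{s_j}})$ lie in $[2b,1/(2b)]$ throughout $\mathcal K$.

Suppose the lemma fails for some $\zeta$, and apply Lemma 1 to a sequence of counterexamples with $\epsilon\to0$. In the limit there is a time, later than every finite $\tau_{ji}$, at which all residuals $R_s,r_i$ are below $\zeta/2$ in norm, the bounds involving $b$ hold strictly, and the winners' weights are positive. By convergence and (6), trajectories far along the subsequence lie in $\mathcal S(\epsilon,\zeta)$ at that time, with exactly the winners active. This is a contradiction. ∎

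**Lemma 3.** *If $\zeta$ and $\epsilon$ are sufficiently small, then for all sufficiently small $\eta>0$, every trajectory starting in $\mathcal S(\epsilon,\zeta)$ reaches locked weights with $\phi<\eta^2/2$.*

*Proof.* Gradients are taken with respect to the weights that are not frozen. Call a neuron *anchored* if it is active on an anchor. We keep the notation $A_\pm,h_\pm$ of Subappendix A.2.

In Steps 1 and 2 we set $\eta=0$, and the constants $c,C$ are independent of $\epsilon$ and $\zeta$. We follow the trajectory for as long as
$$b/2\le|P_j|,|V_j|\le2/b\ \text{ for all }j,\qquad\|r_i\|\le Y/2\ \text{ for all }i, \tag{9}$$
and show that these conditions never fail.

Since $\eta=0$, both $\|q\|$ and $\|h_0\|$ are non-increasing. In particular $\|Q\|\le2B\epsilon$. Under (9), the active anchor weights lie in $[c,C]$. For small $\epsilon$ we have $\langle A_+,A_-\rangle<0$, which gives $\dot h_\pm\ge-\|A_\pm\|^2h_\pm$. So the weights remain locked and the flow is smooth.

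**Step 1: the total loss becomes small.** Restart time at zero. By (2),
$$\dot R_s=-\lambda_s^2\sum_{j:\,sV_j>0}\big(V_j^2I+A_jA_j^\top\big)R_s+O(\epsilon^2).$$
Thus $\|R_s\|$, $\|\dot A\|$ and $\|\dot V\|$ are at most $C(\zeta e^{-ct}+\epsilon^2)$. Also,
$$\dot r_i=-\sum_{j\text{ active on }i}A_jA_j^\top r_i-\sum_j\dot A_jh_{ji},$$
so $\frac d{dt}\|r_i\|\le C\|\dot A\|$.

Up to time $1/\epsilon$, therefore, $(A,V)$ moves by at most $C(\zeta+\epsilon)$, and $\|r_i\|\le C(\zeta+\epsilon)$. Hence (9) persists. At time $1/\epsilon$ we have $\|R_s\|\le C\epsilon^2$, and so $\phi\le C(\zeta+\epsilon)^2$.

**Step 2: convergence with the probe still active.** For each example, let $g=(\sigma(\langle w_j,x\rangle))_j\in\mathbb R^m$ be its feature vector, and let $G=\sum gg^\top$. Write $\phi=\phi_1+\phi_2$ for the losses of the two outputs, so that $\phi_2=\frac12q^\top Gq$.

The probe's feature $g_0=\epsilon h_0$ is supported on anchored neurons. So the range $\mathcal U$ of $G$ has an orthogonal basis consisting of the unit vectors of anchored neurons, and the non-zero restrictions of the driver features $g_s$ to unanchored neurons. By (9), those restrictions have norms in $[c,C]$.

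For $u\in\mathcal U$, let $u'$ be its restriction to anchored neurons. Then
$$\|u\|^2\le C\Big(\|u'\|^2+\sum_s\langle u,g_s\rangle^2\Big),\qquad u^\top Gu\ge c\epsilon^2\|u'\|^2+\sum_s\langle u,g_s\rangle^2 .$$
It follows that
$$G\succeq c\epsilon^2I\quad\text{on }\mathcal U . \tag{10}$$

Every example has an anchored active neuron $j$; for driver $s$, take $j_s$. Differentiating with respect to the corresponding input weight shows that the example's residual satisfies
$$|r^{(1)}|\le C\big(\|\nabla\phi\|+|Q_j|\,|r^{(2)}|\big). \tag{11}$$
By (10), $\|\nabla_q\phi\|^2=\|Gq\|^2\ge c\epsilon^2\phi_2$. By (11), $\phi_1\le C(\|\nabla\phi\|^2+\epsilon^2\phi_2)$. Together these give $\|\nabla\phi\|^2\ge c\epsilon^2\phi$.

After time $1/\epsilon$, the trajectory therefore has length at most $C(\zeta+\epsilon)/\epsilon$. So $(A,V)=\epsilon(a,v)$ moves by at most $C(\zeta+\epsilon)$, and (9) holds forever. The loss decays exponentially, and the trajectory converges with finite length to a point $\theta^*$ of zero loss.

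To see that $\theta^*$ is locked, let $U=h_+/|P_+|+h_-/|P_-|$. In $\dot U$, the two terms containing $r_0^{(1)}$ cancel, because $P_+>0>P_-$. Since $r_0^{(2)}=-Q_+h_+-Q_-h_-$,
$$|\dot U|\le C\big(\|\dot P\|+Q_+^2+Q_-^2\big)U .$$
The neurons $j_\pm$ are anchored, so $Q_\pm^2\le C\phi$ and the coefficient of $U$ is integrable. Thus $U>0$ at $\theta^*$. There we also have $|P_+|h_+=|P_-|h_-$, so both $h_\pm$ are positive.

**Step 3: crossing the threshold.** Now let $\eta>0$. Constants may depend on everything except $\eta$. Fix a small closed ball around $\theta^*$ on which the weights are locked and (10) and (11) hold.

Let $F=\phi-\eta^2/2$ and $D=\nabla_q\phi=Gq-\eta g_0\in\mathcal U$. With $G^\dagger$ the pseudo-inverse, completing the square gives
$$F=\phi_1+\tfrac12D^\top G^\dagger D-\tfrac12\eta^2g_0^\top G^\dagger g_0,\qquad g_0^\top G^\dagger g_0\ge c . \tag{12}$$

By (10), $\sqrt{q^\top Gq}\le C(\|D\|+\eta)$. The same bound therefore holds for every $|r^{(2)}|$, and for $|Q_j|$ when $j$ is anchored. Since $\|D\|$ is bounded and at most $\|\nabla\phi\|$, inequality (11) gives
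$$\phi_1\le C(\|\nabla\phi\|^2+\eta^4).$$
Substituting in (12) yields $F+c\eta^2\le C(\|\nabla\phi\|^2+\eta^4)$. For small $\eta$, we conclude that within the ball
$$F\ge0\ \Longrightarrow\ \|\nabla\phi\|^2\ge c\,(F+\eta^2).$$

While $F\ge0$, the quantity $F+\eta^2$ therefore decays exponentially, and the trajectory travels at most $C\sqrt{F_{\rm start}+\eta^2}$. If it starts close enough to $\theta^*$ and $\eta$ is small, it reaches $F<0$ in finite time without leaving the ball.

By Steps 1 and 2, the $\eta=0$ trajectory from any point of $\mathcal S(\epsilon,\zeta)$ is smooth and comes that close to its limit $\theta^*$ in finite time. By continuous dependence, so do trajectories from nearby points with small $\eta$. Compactness of $\mathcal S(\epsilon,\zeta)$ gives a single threshold for $\eta$. ∎

Proposition 2 follows by taking $M,Y,\lambda,b$ from Lemma 2, then $\zeta$ and $\epsilon$ small enough for Lemmas 2 and 3, and finally $\eta$. ∎

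### A.4 Proof of Proposition 3

The variables $\beta_j$ and $w_{ji}(0)$, $i\neq*$, are independent centered Gaussians. Rescaling either family does not affect regularity, so we take them to be standard.

Ties and zeros have probability zero. For a given example and sign, the probability that no neuron of that sign has a positive score is $(3/4)^m$. So (a) fails with probability at most $(2n+2)(3/4)^m$.

The neurons $j_\pm$ are determined by $\beta$ and the probe weights. Given these, each anchor independently satisfies the inequalities in (c) with probability $1/4$. So (c) contributes at most $(3/4)^{2n}$.

For (b), fix a sign $s$ and set $K=30\ln n$. If $m\ge K$, let
$$J=\{j:s_j=s,\ |\beta_j|\le K^2/m\}.$$
Each neuron satisfies $0<s\beta_j\le K/m$ and $w_{j0}(0)\ge1$ with probability at least $K/(30m)$. So except with probability $e^{-K/30}=1/n$, the score of $j_s$ is at least $m/K$.

A neuron of sign $s$ outside $J$ with such a score has $K^2/m<s\beta_j\le Kw_{j0}(0)/m$. With $w$ a standard Gaussian, the expected number of these neurons is at most
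$$K\,\mathbb E[w\mathbf 1_{w>K}]\le Ke^{-K^2/2}\le1/n .$$
Thus $j_s\in J$ except with probability $2/n$. If $m<K$, let $J$ contain all neurons. In both cases $J$ depends only on $\beta$, and $\mathbb E|J|\le K^2$.

Given $\beta$, the neuron $j_s$ and the winners of the $n$ anchors of sign $s$ are i.i.d., say with law $\nu$. The conditional probability that $j_s$ lies in $J$ and wins none of these anchors is
$$\sum_{j\in J}\nu_j(1-\nu_j)^n\le|J|/n .$$
Summing over both signs, (b) contributes at most $2(K^2+2)/n$. ∎

### A.5 Proof of Theorem 2

Take three sets of $65$ inputs each, all with $x_1>0$:

- $X_1\subset\{x_2<0<x_3\}$, labeled $x_3$;
- $X_2\subset\{x_2>0,\ x_3>0\}$, labeled $x_2+x_3$;
- $X_3\subset\{x_3=0,\ x_1<x_2\}$, labeled $2x_2-x_1$.

Choose them so that any three points of $X_1$, any three of $X_2$, and any two of $X_3$ are linearly independent.

Let $u_1=\sigma(x_2)$ and $u_2=\sigma(x_3+\delta x_1)$. As $\delta\to0^+$, the function
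$$\sigma(u_1+u_2)+\sigma(u_1-u_2/\delta)$$
tends to the labels on all inputs. It is non-negative, so it is realized by hidden widths $2,2,1,\dots,1$. Call this architecture the *narrow network*. Its loss has infimum zero. Replacing the first occurrence of $u_2$ by a third neuron $\sigma(x_3)$ gives an exact fit for small $\delta$. This proves the first claim.

A locally Lipschitz semi-algebraic function has finitely many asymptotic Clarke critical values [2, Corollary 9]. These are the limits of $\phi(\theta_k)$ along sequences with $(1+\|\theta_k\|)\operatorname{dist}(0,\partial\phi(\theta_k))\to0$. Choose $\phi_0>0$ so that the narrow network's loss has no such value in $(0,\phi_0)$. By (1), every trajectory of the narrow network that starts below $\phi_0$ has $\phi(t)\to0$.

Embed the narrow network in the given one. Consider initializations at which the narrow network's loss is below $\phi_0$, every other first-layer neuron has negative pre-activation on all training inputs, and every other deeper hidden neuron has only negative incoming weights. This set is open and non-empty. At such weights the loss is locally independent of all weights incident to the extra neurons. Those weights therefore never move, and the remaining ones follow the narrow flow. Near each training input, the two networks compute the same function.

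The narrow network is continuous and piecewise linear. It has at most $2^4\cdot2=32$ distinct gradients, since the layers after the second compute a function of one scalar that is linear on each half-line. All these gradients lie in the span of its two first-layer weight vectors.

Assign to each training input a gradient attained on an open set whose closure contains that input. By the pigeonhole principle, three inputs of each $X_k$ share a gradient $\xi_k$. Linear independence gives, for some $z\in\mathbb R$,
$$\begin{pmatrix}\xi_1\\ \xi_2\\ \xi_3\end{pmatrix}=\begin{pmatrix}0&0&1\\0&1&1\\-1&2&z\end{pmatrix}+O(\sqrt\phi),$$
where the implied constant depends only on the inputs.

The matrix on the left is singular, while the displayed matrix on the right has determinant $1$ for every $z$. For $\phi\le1$ it follows that $1\le C\sqrt\phi\,(1+|z|)$. Hence $\phi>0$, and as $\phi\to0$ the Lipschitz constant is at least $\|\xi_3\|=\Omega(\phi^{-1/2})$. ∎
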